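\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.25in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}[thm]{Definition}

\newcommand{\Dist}{\mathfrak{D}}
\newcommand{\ucat}{\mathsf{ucat}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Prc}{\mathsf{P}}
\newcommand{\SP}{\mathsf{SP}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}

\title{Spaces of Unimodal Decompositions on Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A density can usually be written as a sum of unimodal functions in many ways. This paper shows that for a tame density of unimodal category $k\geq1$ on a finite metric tree, the space of decompositions into $n\geq k$ summands (zero allowed) is homotopy equivalent to the $(n-k)$-skeleton of the permutohedron. In particular, the unordered minimal decompositions form a contractible space, whereas on graphs with cycles they can have the homotopy type of any nonempty finite complex. We also show that the space of all continuous densities of category $k$ on a finite tree is weakly equivalent to the configuration space of $k$ unordered points.
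\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}

To interpret the components of a mixture as separate sources, one has to know how far the mixture determines them. For Gaussians, it determines them up to order. If the components are only required to be unimodal, uniqueness fails badly: mass can be traded between components, and their modes can move.

A topological form of the question survives. Can any two explanations of the same density be deformed into one another? Can two sources exchange identities during such a deformation? What changes if the model has more components than it needs, or if the density itself varies? This paper answers these questions on trees.

\subsection{Unimodal decompositions}

For a finite metric graph $X$, let $\Dist(X)$ be the space of \emph{densities}, that is, of continuous functions $X\to[0,\infty)$, with the uniform norm. A density $u$ is \emph{unimodal} if each excursion set $\{u\geq c\}$, $c>0$, is contractible or empty. This includes $u=0$, a component of weight zero. A \emph{mode} of $u$ is any point at which it attains its maximum.

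\begin{dfn}
The \emph{decomposition space} of $f\in\Dist(X)$ is
\[
\Dec_n(f)=\{(u_1,\dots,u_n)\in\Dist(X)^n:\ \text{each $u_i$ is unimodal and } \textstyle\sum_i u_i=f\}.
\]
The symmetric group $S_n$ acts on it by permuting the summands.
\end{dfn}

The least $n\geq0$ for which this space is nonempty is the \emph{unimodal category} $\ucat(f)$ of Baryshnikov and Ghrist \cite{BG}. Earlier work has concentrated on computing this number. It was treated on the line in \cite{BG}, and for general continuous functions on the line and circle by Govc \cite{Govc}. Baryshnikov and Ghrist \cite{Trees} gave a greedy algorithm on trees, and Assif and Baryshnikov \cite{AB} proved the problem NP-hard on graphs. On the line, Huntsman \cite{Huntsman} selects among minimal decompositions by perturbing pairs of components. Our starting point is a closing remark of \cite{Trees}, which suggests that the non-uniqueness of minimal decompositions on a tree has some structure. To our knowledge, the topology of $\Dec_n(f)$ has not been studied, even on an interval.

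\subsection{Contribution}

Let $\Gamma$ be a finite metric tree. The main result (Theorem \ref{thm:main}) is that for a nonzero tame density $f$ on $\Gamma$, the $S_n$-equivariant homotopy type of $\Dec_n(f)$ depends only on $n$ and $k=\ucat(f)$. For $n\geq k$ it is that of the $(n-k)$-skeleton of the permutohedron. Thus a minimal decomposition is unique up to order and a contractible choice, and its components cannot exchange labels. One spare component makes every relabeling possible.

Next we let the density vary. The space of all continuous densities on $\Gamma$ with category between $k\geq1$ and $n$ is weakly equivalent to the space of unordered $n$-tuples in $\Gamma$ with at least $k$ distinct entries (Theorem \ref{thm:strata}). In particular, a based loop of densities of constant category $k$ determines a $k$-strand braid on $\Gamma$, and this braid is its only homotopy invariant. This holds although minimal decompositions cannot be chosen continuously.

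Finally, the restriction to trees is essential. Every nonempty finite complex is homotopy equivalent to the space of unordered minimal decompositions of an edge-linear density on a connected graph (Theorem \ref{thm:universal}).

The closest precedents concern other objects. Baryshnikov showed that the space of coverings of an interval by $n$ equal balls is homotopy equivalent to a skeleton of the permutohedron (see \cite[Theorem 1.2]{Wang}), and Wang \cite{WangThesis} studied coverings of metric trees by balls. Our intermediate Theorem \ref{thm:pierce} is a statement of that kind for arbitrary finite families of subtrees. Beers and Leygonie \cite{BL} relate functions on a tree to configuration spaces, fixing the barcode where we fix the category.

\section{Setup}

\subsection{Linearization}

Throughout, $\Gamma$ has at least one edge, and $[x,y]$ is the geodesic between two of its points. Given a subdivision of $\Gamma$, a \emph{subtree} is a nonempty connected subcomplex. Edges are closed unless stated otherwise. Let $\U_x\subset\Dist(\Gamma)$ be the convex cone of densities that are non-increasing away from $x$. Since closed connected subsets of $\Gamma$ are geodesically convex, $\U_x$ is exactly the set of unimodal functions having $x$ as a mode.

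A density is \emph{tame} if it is constant or strictly monotone on each edge of some finite subdivision. After reparametrizing the edges it is then \emph{edge-linear}, that is, affine on each edge.

Fix a subdivision and identify each edge with $[0,1]$. Let $L_tu$ be obtained from $u$ by replacing it, on the part $[0,t]$ of every edge, with the affine function having the same end values. The operators $L_t$ are linear and fix the edge-linear functions, and $L_tu$ is continuous in $(t,u)$. The operator $L_0$ is the identity and $L_1$ is edge-linear interpolation. The case $t=1$ of the following appears in \cite{Trees}.

\begin{lem}\label{lem:linear}
If $u\in\Dist(\Gamma)$ is unimodal, so is $L_tu$.
\end{lem}
\begin{proof}
It suffices to make the replacement on one arc $[a,b]$ of one edge. Let $A=\{u\geq c\}$. If $A$ contains $a$ and $b$, it contains $[a,b]$ and does not change. If it contains exactly one of them, only the length of a terminal segment of $A$ changes. If it contains neither, then either it lies in $(a,b)$ and disappears, or it misses $[a,b]$ and does not change.
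\end{proof}

\subsection{Contractible fibers}

We use Smale's mapping theorem \cite{Smale} in the following form. A proper surjection between locally compact, locally contractible, separable metric spaces is a weak homotopy equivalence if its fibers are contractible and locally contractible. Contractible spaces are nonempty by convention.

\begin{lem}\label{lem:relation}
Let $A$ and $B$ be invariant compact polyhedra in real representations of a finite group, and let $R\subset A\times B$ be an invariant compact polyhedron. Suppose that for every subgroup $H$, all fibers of the projections of fixed sets $R^H\to A^H$ and $R^H\to B^H$ are contractible. Then $A$ and $B$ are equivariantly homotopy equivalent.
\end{lem}
\begin{proof}
The fibers are polyhedra, so by Smale's theorem both projections are weak equivalences on all fixed sets. The three spaces have invariant triangulations. By the equivariant Whitehead theorem \cite{Bredon}, both projections are equivariant homotopy equivalences.
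\end{proof}

To apply this, we realize graphs as simplicial complexes in Euclidean space.

\subsection{Forced subtrees}

Fix a subdivision of $\Gamma$. Call a subtree $F$ \emph{forced} for $f\in\Dist(\Gamma)$ if
\begin{equation}\label{eq:forced}
\sum_{v\in F}f(v)\;>\sum_{[v,w]\cap F\neq\emptyset}\min(f(v),f(w)),
\end{equation}
the sums being over vertices and edges respectively. This is a version for trees of the forced-max intervals of \cite{BG,Govc}. Write $\F_f$ for the family of forced subtrees. If $f$ is nonzero at some vertex, then $\Gamma\in\F_f$: take that vertex as root and match each edge with its far endpoint.

We detect forced subtrees with linear functionals. Given a subtree $F$ and an interior point $y_e$ of each edge $e$ meeting $F$, define the \emph{test}
\[
\lambda(g)=\sum_{v\in F}g(v)-\sum_{e\cap F\neq\emptyset}g(y_e).
\]
Its \emph{region} $O_\lambda$ is the union of $F$ with the segments $[v,y_e)$, for the edges $e$ having exactly one endpoint $v$ in $F$. The closure of $O_\lambda$ contains no vertex outside $F$. If $F$ is forced for $f$, then $\lambda(f)>0$ whenever each $y_e$ is close enough to an endpoint attaining the minimum in \eqref{eq:forced}.

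\begin{lem}\label{lem:test}
If $u\in\U_x$ and $x\notin O_\lambda$, then $\lambda(u)\leq0$.
\end{lem}
\begin{proof}
For a vertex $v\in F$, let $e(v)$ be the edge along which $[v,x]$ starts. Then $y_{e(v)}\in[v,x]$, so $u(v)\leq u(y_{e(v)})$. The edges $e(v)$ are distinct because $x\notin F$.
\end{proof}

Forced subtrees are the only constraint on the positions of modes.

\begin{lem}\label{lem:hall}
Let $f\in\Dist(\Gamma)$ be edge-linear and let $x\in\Gamma^n$. There are edge-linear $u_i\in\U_{x_i}$ with $\sum u_i=f$ if and only if every forced subtree contains some $x_i$.
\end{lem}
\begin{proof}
Suppose that the $u_i$ exist and that a forced subtree $F$ contains no $x_i$. If $x_i$ is interior to an edge, then $u_i$ is constant on that edge, and one of its endpoints lies outside $F$. So each $u_i$ has a mode at a vertex outside $F$. A test for $F$ with $\lambda(f)>0$ now contradicts Lemma \ref{lem:test}.

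For the converse, assume first that $X=\{x_1,\dots,x_n\}$ consists of vertices. Give each vertex $v\notin X$ the demand $f(v)$. Give each edge $[v,w]$ the supply $\min(f(v),f(w))$, to be shared between its endpoints. By the supply--demand theorem \cite{Gale}, the demands can be met provided that no set of vertices outside $X$ demands more than its incident edges supply. The components of the forest spanned by such a set are not forced, and they meet disjoint sets of edges, so this condition holds.

Let $\phi(w,v)\geq0$ be the amount delivered to $v$ by the edge $[w,v]$, taken to be zero for $v\in X$. Then
\begin{equation}\label{eq:flow}
f(v)=1_X(v)f(v)+\sum_{w\sim v}\phi(w,v),\qquad \phi(w,v)+\phi(v,w)\leq f(w).
\end{equation}
Choose $q(w,v)\in[0,1]$ with $\phi(w,v)=q(w,v)\,(f(w)-\phi(v,w))$. For $z\in X$, define an edge-linear $u_z\in\U_z$ by setting $u_z(z)=f(z)$, and $u_z(v)=q(w,v)u_z(w)$ for each edge $w\to v$ oriented away from $z$.

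Let $X(w,v)$ be the part of $X$ on the $w$-side of the edge $[w,v]$. We claim that
\[
\sum_{z\in X(w,v)}u_z(v)=\phi(w,v).
\]
Indeed, by induction on the number of vertices on the $w$-side,
\[
\sum_{z\in X(w,v)}u_z(w)=1_X(w)f(w)+\sum_{w'\sim w,\ w'\neq v}\phi(w',w)=f(w)-\phi(v,w),
\]
and multiplying by $q(w,v)$ gives the claim. Together with \eqref{eq:flow}, the claim gives $\sum_z u_z=f$. Repeated entries of $x$ receive the zero function.

In general we induct on the number of entries of $x$ that are not vertices. Let $x_i$ be interior to an edge $[a,b]$. A subtree containing $x_i$ contains $a$ and $b$, so there are decompositions for both tuples obtained by replacing $x_i$ with $a$ or with $b$. The difference $u_i(a)-u_i(b)$ is nonnegative in the first and nonpositive in the second. It therefore vanishes for some convex combination of the two. In that combination $u_i$ is constant on $[a,b]$ and non-increasing away from it, so $u_i\in\U_{x_i}$. The other summands stay in their cones.
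\end{proof}

\section{Piercing}

\subsection{Piercing spaces}

Let $\F$ be a nonempty family of subtrees of a subdivision of $\Gamma$. Its \emph{piercing space} is the cubical complex
\[
\Prc_n(\F)=\{x\in\Gamma^n:\ \text{every $F\in\F$ contains some $x_i$}\}.
\]
Its \emph{piercing number} is the least $n$ for which this is nonempty. The following greedy argument is classical; compare \cite{Gavril}.

\begin{lem}\label{lem:greedy}
If $\F$ has piercing number $k$, there are pairwise disjoint $F_1,\dots,F_k\in\F$ and vertices $p_j\in F_j$ such that
\begin{enumerate}
\item every member of $\F$ contains some $p_j$;
\item every member that misses $p_1,\dots,p_{j-1}$ and meets $F_j$ contains $p_j$.
\end{enumerate}
\end{lem}
\begin{proof}
Root $\Gamma$ at a vertex, and call the point of a subtree nearest the root its top. Among the members missing $p_1,\dots,p_{j-1}$, choose $F_j$ with top $p_j$ farthest from the root. Continue until (1) holds. If another such member meets $F_j$ at $z$, then $p_j$ lies on the path from $z$ to the top of that member. This proves (2), which implies that the $F_j$ are disjoint. By disjointness and (1), their number is the piercing number.
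\end{proof}

By Lemmas \ref{lem:linear} and \ref{lem:hall}, the category of a nonzero edge-linear $f$ is the piercing number of $\F_f$.

The \emph{permutohedron} $\Pi_n\subset\mathbb{R}^n$ is the convex hull of the permutations of $(1,\dots,n)$. It has dimension $n-1$, and we write $\Pi_n^{(d)}$ for its $d$-skeleton. Both of our theorems on trees rest on the next result, which is proved in \S\ref{sec:proof}.

\begin{thm}\label{thm:pierce}
If $\F$ has piercing number $k$ and $n\geq k$, then $\Prc_n(\F)$ is $S_n$-equivariantly homotopy equivalent to $\Pi_n^{(n-k)}$, and $\Prc_n(\F)/S_n$ is contractible.
\end{thm}

\subsection{From modes to decompositions}

\begin{thm}\label{thm:main}
Let $f$ be a nonzero tame density on a finite metric tree, and let $n\geq k=\ucat(f)$. Then $\Dec_n(f)$ is $S_n$-equivariantly homotopy equivalent to $\Pi_n^{(n-k)}$, and $\Dec_n(f)/S_n$ is contractible.
\end{thm}
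\begin{proof}
We may assume that $f$ is edge-linear. By Lemma \ref{lem:linear}, applying $L_t$ to all summands is an equivariant deformation retraction of $\Dec_n(f)$ onto the set $A$ of edge-linear decompositions. Put
\[
R=\{(u,x)\in A\times\Gamma^n:\ u_i\in\U_{x_i}\text{ for all }i\}.
\]
For a closed cell $\tau=\prod\tau_i$ of $\Gamma^n$, the $u\in A$ for which every point of $\tau_i$ is a mode of $u_i$, for all $i$, form a convex polytope $A_\tau$, possibly empty. We have $R=\bigcup_\tau A_\tau\times\tau$, so $R$ and $A$ are compact polyhedra. By Lemma \ref{lem:hall}, the image of $R$ in $\Gamma^n$ is $\Prc_n(\F_f)$.

Let $H$ be a subgroup of $S_n$. The fiber of $R^H$ over $u\in A^H$ is a product of sets of modes, one for each $H$-orbit of indices. Each factor is a subtree, so the fiber is contractible. The fiber of $R^H$ over $x\in\Prc_n(\F_f)^H$ is convex, and it is nonempty by averaging over $H$. Now apply Lemma \ref{lem:relation} and Theorem \ref{thm:pierce}.
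\end{proof}

\begin{cor}
Under these assumptions, $\Dec_k(f)$ has $k!$ components, each contractible, and $\Dec_n(f)$ is path connected for $n>k$. In general, $\Dec_n(f)$ is homotopy equivalent to a wedge of
\[
\sum_{m=1}^{k-1}(-1)^{k-1-m}\,m!\,S(n,m)
\]
spheres of dimension $n-k$, where $S(n,m)$ is the Stirling number of the second kind.
\end{cor}
\begin{proof}
The $d$-skeleton of a polytope is homotopy equivalent to a wedge of $d$-spheres. Their number follows from the Euler characteristic, since $\Pi_n$ has $m!\,S(n,m)$ faces of dimension $n-m$.
\end{proof}

\section{Reduction to the permutohedron}\label{sec:proof}

We shrink the subtrees to points, replace the tree by an interval, and then use the normal fan of $\Pi_n$.

\begin{proof}[Proof of Theorem \ref{thm:pierce}]
Take $F_j$ and $p_j$ from Lemma \ref{lem:greedy}. Let $\F_j$ consist of the singletons $\{p_1\},\dots,\{p_j\}$ and the members of $\F$ that miss these points. Then $\F_0=\F$, the family $\F_k$ consists of $k$ singletons, and $\Prc_n(\F_j)\subset\Prc_n(\F_{j-1})$.

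Fix $j$. Let $\theta$ be the edge-linear function equal to $1$ at the vertices of $F_j$ and to $0$ at all others. Let $\psi_t(y)$ be the point reached by moving from $y$ a fraction $t\theta(y)$ of the way to $p_j$. A member of $\F_{j-1}$ disjoint from $F_j$ is fixed pointwise by $\psi_t$. A member meeting $F_j$ contains $p_j$, and so is mapped into itself. Also $\psi_t(p_j)=p_j$. Applied to all coordinates, $\psi_t$ therefore preserves both $\Prc_n(\F_{j-1})$ and $\Prc_n(\F_j)$. Since $F_j\in\F_{j-1}$ and $\psi_1(F_j)=\{p_j\}$, the map $\psi_1$ sends the first space into the second. Hence each inclusion is an equivariant homotopy equivalence.

Choose continuous maps $\Gamma\to[1,k]$ and $[1,k]\to\Gamma$ that match $p_j$ with $j$. Both composites are homotopic to the identity along geodesics, and these homotopies fix the marked points. Applying them to all coordinates shows that $\Prc_n(\F_k)$ is equivariantly homotopy equivalent to
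\[
Y=\{y\in[1,k]^n:\ \text{each of $1,\dots,k$ is a coordinate of $y$}\}.
\]

The faces $\Pi_B$ of $\Pi_n$ are indexed by the ordered partitions $B=(B_1,\dots,B_m)$ of $\{1,\dots,n\}$, and $\dim\Pi_B=n-m$; see \cite{Ziegler}. The normal cone $C_B$ of $\Pi_B$ consists of the vectors that are constant on blocks, with values weakly increasing from $B_1$ to $B_m$. Thus $Y\cap C_B$ is the set of weakly increasing sequences of length $m$ in $[1,k]$ that contain $1,\dots,k$. Suppose $m\geq k$. The weakly increasing sequences of length $m-k$ in $[1,k]$ form a nonempty compact convex set. Inserting $1,\dots,k$ and sorting is a continuous bijection from this set onto $Y\cap C_B$, which is therefore contractible. The case $m=n$ shows that $Y/S_n$, and hence $\Prc_n(\F)/S_n$, is contractible.

Finally, consider the compact polyhedron
\[
R=\{(y,z)\in Y\times\Pi_n:\ z\text{ maximizes }\langle y,\cdot\rangle\text{ on }\Pi_n\}=\bigcup_B\,(Y\cap C_B)\times\Pi_B .
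\]
Each $y\in Y$ has at least $k$ distinct coordinates, so $R\subset Y\times\Pi_n^{(n-k)}$. The fiber over $y$ is a face, and a subgroup fixing $y$ has a nonempty convex fixed set in it. If $z$ lies in the relative interior of $\Pi_B$, with $m\geq k$, the fiber over $z$ is $Y\cap C_B$. A subgroup fixing $z$ preserves every block of $B$, and so fixes this contractible fiber pointwise. Lemma \ref{lem:relation} completes the proof.
\end{proof}

\section{Varying the density}

\subsection{Jumps and braids}

Minimal decompositions cannot be chosen continuously, even when the category is constant. On a path with vertices $1,\dots,7$, consider the edge-linear densities $f_s$, $|s|\leq1$, with values
\[
\bigl(1+\max(s,0),\ 1,\ 3,\ 2,\ 3,\ 1,\ 1+\max(-s,0)\bigr).
\]
For $s\geq0$ we have $f_s=(1+s,1,1,0,0,0,0)+(0,0,2,2,3,1,1)$, so by symmetry every $f_s$ has category $2$.

Let $s>0$ and let $f_s=u+v$ be any unimodal decomposition, labeled so that $u(1)>u(2)$. Then $u$ is non-increasing and at most $1$ on $[2,7]$. Hence $v(3),v(5)\geq2$, which forces $v(4)=2$ and $u(4)=u(5)=0$. Now $v(5)=3$ forces $v(3)=2$. So the summands take the values $\{1,2\}$ at vertex $3$ and $\{0,3\}$ at vertex $5$. For $s<0$ the two vertices exchange roles. Every choice of unordered minimal decompositions therefore jumps at $s=0$.

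Up to homotopy, the modes can nevertheless be followed. For $1\leq k\leq n$ put
\[
\Dist_{k,n}=\{f\in\Dist(\Gamma):\ k\leq\ucat(f)\leq n\},
\]
with no assumption of tameness. Let $\SP_{k,n}\subset\Gamma^n/S_n$ be the set of unordered tuples $\xi=[x_1,\dots,x_n]$ with at least $k$ distinct entries.

Let $\delta(\xi)$ be the largest number for which some $k$ entries of $\xi$ have pairwise distances at least $\delta(\xi)$, with $\delta=1$ if $k=1$. Then $\rho=\delta/(3n)$ is continuous and positive on $\SP_{k,n}$. Define the flat-topped bumps
\[
\beta_{x,r}(y)=\min\bigl(1,\max(0,\,2-2d(x,y)/r)\bigr),\qquad b_{\xi,r}=\sum_i\beta_{x_i,r}.
\]
For $0<r\leq\rho(\xi)$, each component of $\{b_{\xi,r}>0\}$ has diameter at most $2nr<\delta(\xi)$, so there are at least $k$ components. The positivity set of a unimodal function is connected. Hence $b_{\xi,r}\in\Dist_{k,n}$.

\begin{thm}\label{thm:strata}
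For a finite metric tree and $1\leq k\leq n$, the map $\xi\mapsto b_{\xi,\rho(\xi)}$ is a weak homotopy equivalence $\SP_{k,n}\to\Dist_{k,n}$.
\end{thm}

The space $\SP_{k,k}$ is the configuration space of $k$ unordered points in $\Gamma$. It is connected and aspherical \cite{Abrams,Ghrist}, and its fundamental group is by definition the braid group $B_k(\Gamma)$.

\begin{cor}
The space of densities of category $k\geq1$ on $\Gamma$ is path connected, has fundamental group $B_k(\Gamma)$, and has no higher homotopy groups.
\end{cor}

For example, this space is weakly contractible on an interval, and is weakly equivalent to a circle for $k=2$ on a tripod. The proof of the theorem occupies the rest of the section. A superscript $W$ indicates the subdivision in use.

\subsection{Stability of lower bounds}

\begin{lem}\label{lem:stable}
Let $f\in\Dist(\Gamma)$ have $\ucat(f)\geq k\geq1$, and let $X\subset\Gamma$ be finite. Then there are tests $\lambda_1,\dots,\lambda_k$ with disjoint regions, with all $\lambda_j(f)>0$, and with no point $y_e$ in $X$. Every density on which these tests are all positive has category at least $k$. In particular, $\{\ucat\geq k\}$ is open in $\Dist(\Gamma)$.
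\end{lem}
\begin{proof}
The last two assertions follow from the first and Lemma \ref{lem:test}. For the first, it suffices to find a subdivision with $k$ disjoint forced subtrees. We can then use the same points $y_e\notin X$ in all $k$ tests, which makes their regions disjoint.

Suppose that no such subdivision exists. By Lemmas \ref{lem:hall} and \ref{lem:greedy}, every interpolation $L_1^Wf$ is then a sum of $k-1$ unimodal functions. We obtain a contradiction by showing that $f$ is too.

Take subdivisions $W_m$ with mesh tending to zero, and tuples $x^m\in\Gamma^{k-1}$ of modes of such decompositions. We may assume that $x^m\to x$. Let $W$ be any subdivision having all $x_i$ as vertices. Let $F$ be a forced subtree of $W$, and choose a test for $F$ with $\lambda(f)>0$. For large $m$ we have $\lambda(L_1^{W_m}f)>0$, so some $x_i^m$ lies in $O_\lambda$. Hence some $x_i$ lies in the closure of $O_\lambda$ and, being a vertex, in $F$. Lemma \ref{lem:hall} gives $L_1^Wf=\sum_i u_i^W$ with $u_i^W\in\U_{x_i}$.

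These functions are uniformly bounded and form a net under refinement of $W$. By Tychonoff's theorem, a subnet converges pointwise. The limits $w_i\geq0$ sum to $f$ and are non-increasing away from $x_i$, but they may be discontinuous.

To repair this, fix a subdivision having all $x_i$ as vertices, and consider an edge $[0,1]$. Each $w_i$ is monotone on it. Put $\Delta_i=w_i(1)-w_i(0)$ and $M_\pm=\sum_i\max(\pm\Delta_i,0)$. The function $f$ is continuous and of bounded variation, so its positive and negative variations $V_\pm(t)$ over $[0,t]$ are continuous. Moreover,
\[
M_+-V_+(1)=M_--V_-(1)=:\eta\geq0 .
\]
If $\Delta_i=0$, put $u_i=w_i$ on the edge. Otherwise put
\[
u_i(t)=w_i(0)+\Delta_i\,\frac{V_\pm(t)+\eta t}{M_\pm},
\]
where $\pm$ is the sign of $\Delta_i$. Each $u_i$ is continuous and monotone, with the same end values as $w_i$, and $\sum_i u_i(t)=f(0)+V_+(t)-V_-(t)=f(t)$. Doing this on every edge gives $u_i\in\U_{x_i}$ with sum $f$.
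\end{proof}

\subsection{Densities with marked modes}

Let $Z$ be the space of pairs $(f,\xi)\in\Dist_{k,n}\times\Gamma^n/S_n$ with $f\in\U_{x_1}+\dots+\U_{x_n}$. Summands with a common mode can be merged, so $\xi\in\SP_{k,n}$ for every such pair.

\begin{lem}\label{lem:bumps}
The map $\sigma(\xi)=(b_{\xi,\rho(\xi)},\xi)$ is a homotopy equivalence $\SP_{k,n}\to Z$.
\end{lem}
\begin{proof}
Given $(f_0,\xi_0)\in Z$, take tests for $f_0$ as in Lemma \ref{lem:stable}, whose points $y_e$ avoid $\xi_0$. There are a neighborhood of $(f_0,\xi_0)$ and a radius $r_0>0$ such that, for $(f,\xi)$ in the neighborhood and $0<r\leq r_0$, we have $\lambda_j(f)>0$ for all $j$, $r\leq\rho(\xi)$, and $b_{\xi,r}(y_e)=0$ for all $e$. The last condition gives $\lambda_j(b_{\xi,r})\geq0$. Hence $(1-t)f+tb_{\xi,r}$ has category at least $k$ for $t<1$, and we already know this for $t=1$. Since the cones $\U_{x_i}$ are convex,
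\begin{equation}\label{eq:segment}
((1-t)f+tb_{\xi,r},\ \xi)\in Z\qquad(0\leq t\leq1).
\end{equation}

Average the radii $r_0$ by a locally finite partition of unity on the metrizable space $Z$, subordinate to these neighborhoods. At each point the average is at most one of the radii valid there. We obtain a continuous function $0<r(f,\xi)\leq\rho(\xi)$ satisfying \eqref{eq:segment}. Follow this segment, and then increase the radius to $\rho(\xi)$. This deforms the identity of $Z$ to the map $(f,\xi)\mapsto\sigma(\xi)$. So the projection to $\SP_{k,n}$ is a homotopy inverse of $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:strata}]
By Lemma \ref{lem:bumps}, it remains to show that the projection $\pi\colon Z\to\Dist_{k,n}$ is a weak equivalence.

For a subdivision $W$, let $\Dist^W$ be the set of edge-linear members of $\Dist_{k,n}$. Let $Z^W\subset Z$ consist of the pairs for which the summands can be taken edge-linear. For a closed cell $\tau$ of $\Gamma^n$, let $E_\tau$ be the closed polyhedral cone of sums $\sum u_i$ in which $u_i$ is edge-linear and unimodal and has every point of $\tau_i$ as a mode. The set $\Dist^W$ is the union of these cones minus the corresponding union for $\Gamma^{k-1}$. The set $Z^W$ is the quotient of $\bigcup_\tau(E_\tau\cap\Dist^W)\times\tau$ by $S_n$. Both are thus locally compact and semialgebraic, hence locally contractible, and $Z^W\to\Dist^W$ is proper. By Lemma \ref{lem:hall}, its fiber over $f$ is $\Prc_n(\F_f)/S_n$, a contractible polyhedron by Theorem \ref{thm:pierce}. By Smale's theorem, $Z^W\to\Dist^W$ is a weak equivalence.

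Now consider maps $g\colon\partial D^m\to Z$ and $h\colon D^m\to\Dist_{k,n}$, $m\geq0$, with $\pi g=h|_{\partial D^m}$. It suffices to deform $(g,h)$, through such pairs, until $g$ extends to a lift of $h$. By Lemma \ref{lem:bumps} and homotopy extension, we may assume that $g=\sigma\gamma$ for some $\gamma\colon\partial D^m\to\SP_{k,n}$.

The compact family $h(D^m)$ is equicontinuous. So $L_t^Wh$ tends to $h$ as the mesh of $W$ tends to zero, uniformly on $[0,1]\times D^m$. By Lemmas \ref{lem:linear} and \ref{lem:stable}, $L_t^Wh$ stays in $\Dist_{k,n}$ when $W$ is fine enough. Take the mesh also smaller than every value of $\frac12\rho\circ\gamma$. Each bump occurring in $g$ then equals $1$ on all edges containing its center, so this center remains a mode under $L_t^W$. Thus $L_t^W$, with $\gamma$ held fixed, deforms $(g,h)$ to a pair of maps into $Z^W$ and $\Dist^W$. Since $Z^W\to\Dist^W$ is a weak equivalence, that pair can be deformed as required.
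\end{proof}

\section{Graphs with cycles}

\begin{thm}\label{thm:universal}
For every nonempty finite simplicial complex $K$, there are a finite connected graph $G$ and a positive edge-linear $f\in\Dist(G)$ such that $\Dec_m(f)/S_m$ is homotopy equivalent to $K$, where $m=\ucat(f)$.
\end{thm}

We encode $K$ by clauses, as in Schnider and Weber \cite[\S2]{SW}. The density and the first part of Lemma \ref{lem:block} are adapted from the vertex cover reduction in \cite[\S4]{AB}. The additional difficulty is that a summand can have a low tail running around a cycle, so that the decompositions with given modes need not form a convex set. Our graph is built to confine every summand to a tree.

\subsection{Construction}

A \emph{literal} on a unit cube is a condition $x_i=0$ or $x_i=1$. A \emph{clause} is a nonempty set of literals, and it is satisfied when one of them holds. If $K$ has vertices $1,\dots,d$, take the clause $\{x_i=1:1\leq i\leq d\}$, and the clause $\{x_i=0:i\in N\}$ for each nonempty set $N$ of vertices that is not a face. Radial projection identifies the solution set in $[0,1]^d$ with $K$.

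For each clause $C$ and each literal $\ell\in C$, introduce a variable $y_{\ell,C}\in[0,1]$. Replace $C$ by the clauses
\[
\{y_{\ell,C}=1:\ \ell\in C\}\qquad\text{and}\qquad\{\ell,\ y_{\ell,C}=0\}\quad(\ell\in C).
\]
The new solution set $Q$ projects onto the old one. Each fiber is a product of sets $\{y\in[0,1]^a:\max_i y_i=1\}$ with $a\geq1$, and these are star-shaped about $(1,\dots,1)$. By Smale's theorem, $Q\simeq K$. Rename all the variables $x_1,\dots,x_m$.

To form $G$, take a segment $I_j=[0,1]$ for each variable. Its vertices are its midpoint and its two ends, which we identify with the two literals. For each clause of the new system, add a vertex joined to its literals. Call the midpoints and clause vertices \emph{hubs}. Every edge joins a hub to a literal, and $Q\subset\prod_jI_j$. The graph is connected because the first original clause involves all the original variables.

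Deleting the interiors of the segments leaves a forest, whose components we call \emph{clusters}. There is one for each original literal $\ell$, containing the literals $y_{\ell,C}=0$, and one for each original clause $C$, containing the literals $y_{\ell,C}=1$. Each segment joins two different clusters, and no two segments join the same pair.

Let $G_j$ be the union of the two clusters meeting $I_j$ and all segments that meet them. By the preceding paragraph, $G_j$ is a tree and an induced subgraph of $G$. Let $G_j^+$ be its union with all adjacent open edges. Attaching a separate new endpoint to each of the added edges gives a tree $\widehat G_j$. We regard a density vanishing outside $G_j^+$ as a density on $\widehat G_j$. This does not change its excursion sets at positive levels.

For a hub $c$, let $N_c$ be its closed star, and let $T_c$ be the open set formed by $N_c$ and all open edges at the neighbors of $c$. Write $T_j$ for $T_c$ when $c$ is the midpoint of $I_j$. The sets $T_1,\dots,T_m$ are disjoint, and $T_j\subset G_j$. Let $h_c$ be the edge-linear function equal to $1$ at the vertices of $N_c$ and to $0$ at all others. Put
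\[
f=\sum_c h_c .
\]
Then $f=1$ at each hub, and $f(\ell)=\deg\ell$ at each literal.

\subsection{Confinement}

\begin{lem}\label{lem:block}
Let $f=\sum u_i$ be a unimodal decomposition, and choose a mode of each summand. If the open star of a literal $\ell$ contains no chosen mode, then no summand is positive at two neighbors of $\ell$. Consequently, every $T_c$ contains a chosen mode.
\end{lem}
\begin{proof}
If $u_i(\ell)>0$, the connected set $\{u_i\geq u_i(\ell)\}$ contains $\ell$ and the chosen mode, so it contains a neighbor of $\ell$. Thus, for all $i$,
\[
u_i(\ell)\leq\max_{c\sim\ell}u_i(c)\leq\sum_{c\sim\ell}u_i(c).
\]
Summed over $i$, both outer terms give $\deg\ell$. So equality holds throughout, which proves the first assertion.

Suppose that $T_c$ contains no chosen mode, and take $i$ with $u_i(c)>0$. An arc in $\{u_i>0\}$ from $c$ to the chosen mode passes through a neighbor $\ell$ of $c$ and then reaches a second neighbor of $\ell$. This contradicts the first assertion.
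\end{proof}

\begin{lem}\label{lem:confine}
We have $\ucat(f)=m$. Let $D$ be the set of $u\in\Dec_m(f)$ for which all modes of $u_j$ lie in $T_j$, for every $j$. Then $D$ is open and closed in $\Dec_m(f)$, and its $m!$ translates partition $\Dec_m(f)$. For $u\in D$, each $u_j$ vanishes outside $G_j^+$.
\end{lem}
\begin{proof}
Lemma \ref{lem:block} gives $\ucat(f)\geq m$. Given $x\in Q$, assign to each hub $c$ an index $j(c)$ with $x_{j(c)}\in N_c$, and put
\begin{equation}\label{eq:assign}
u_j=\sum_{c:\,j(c)=j}h_c .
\end{equation}
For each term we have $x_j\in N_c\subset G_j$, so $h_c$ is non-increasing away from $x_j$ on $\widehat G_j$. Hence $u_j$ is unimodal with mode $x_j$, and $\ucat(f)=m$.

For $u\in\Dec_m(f)$, every choice of modes puts exactly one in each $T_j$. Varying one choice at a time shows that all modes of a given summand lie in the same $T_j$. So the translates of $D$ partition $\Dec_m(f)$. The condition that all maximum points lie in a given open set is open. Thus $D$ is open, and therefore also closed.

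Let $u\in D$, and suppose that $u_j$ is positive at a point outside $G_j^+$. Join a mode of $u_j$ to that point by an arc in $\{u_j>0\}$. To leave $G_j$, the arc must traverse a segment $I_i\subset G_j$ with $i\neq j$. Both ends of the arc lie outside $T_i$, so it contains two neighbors of each end of $I_i$. The open stars of the two ends of $I_i$ are disjoint subsets of $T_i$, so one of them contains no chosen mode. This contradicts Lemma \ref{lem:block}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:universal}]
By Lemma \ref{lem:confine}, $\Dec_m(f)/S_m$ is homeomorphic to $D$. Define $L_t$ edge by edge on $G$. Lemma \ref{lem:linear}, applied on each $\widehat G_j$, shows that $L_t$ maps $D$ into $\Dec_m(f)$. Since $D$ is open and closed, $L_t$ is a deformation retraction of $D$ onto its edge-linear part $A$.

For $u\in A$, the modes of $u_j$ form a contractible subcomplex of $G$ lying in $T_j$, and hence in $I_j$. Let $R\subset A\times\prod_jI_j$ consist of the pairs $(u,x)$ in which each $x_j$ is a mode of $u_j$. Its fibers over $A$ are contractible. Its fiber over $x$ consists of the edge-linear tuples of densities with sum $f$ in which $u_j$ vanishes outside $G_j^+$ and is non-increasing away from $x_j$ on $\widehat G_j$. This is a convex polytope, possibly empty. As in the proof of Theorem \ref{thm:main}, $R$ and $A$ are compact polyhedra.

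By \eqref{eq:assign}, the image of $R$ in $\prod_jI_j$ contains $Q$. Conversely, let $(u,x)\in R$. If $x_j$ is interior to $I_j$, then the midpoint of $I_j$ is also a mode of $u_j$, and we choose it in place of $x_j$. All chosen modes are now literals or midpoints. For each clause vertex $c$, Lemma \ref{lem:block} puts one of them in $T_c$, and it must be a literal of that clause. Hence $x\in Q$. Lemma \ref{lem:relation}, for the trivial group, gives $A\simeq Q\simeq K$.
\end{proof}

\section{Conclusions}

On a tree, the unimodal category of a tame density determines the homotopy type of all its decomposition spaces. Three comments concern the scope of this result.

\begin{enumerate}
\item For a nonzero tame density on a tree, the summands of any two minimal decompositions are in canonical bijection: exactly one matching places the two in the same component of $\Dec_k(f)$. In the edge-linear case, one can read it off by choosing $k$ tests as in Lemma \ref{lem:stable} and pairing the summands whose modes lie in the same region.

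\item Zero summands cannot occur when $n=k$, but they matter when $n>k$. If $f$ consists of two separated bumps, its decompositions into three nonzero summands form a disconnected space, since no summand can pass from one bump to the other. With zero allowed, $\Dec_3(f)$ has the homotopy type of the boundary of a hexagon.

\item Tameness enters Theorem \ref{thm:main} through the retraction onto a polyhedron. Theorem \ref{thm:strata} does not need it. We do not know whether Theorem \ref{thm:main} holds for every nonzero continuous density of finite category.
\end{enumerate}

\end{document}
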